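\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\tS}{\widetilde S}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\fu}{\mathbf u}
\newcommand{\fx}{\mathbf x}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Sharp Loss Bounds for the Spectrally-Corrected Covariance Matrix under an Arbitrary Population Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectrally-corrected covariance matrix combines the sample eigenvectors with the population eigenvalues, or with consistent estimates of them. Recent discriminant rules use it under a model with finitely many spikes. We ask whether the correction remains an improvement when that model fails. For every limiting population spectrum, in the proportional regime, we prove that it strictly reduces the Frobenius loss. When the dimension is a fraction less than one of the sample size, it also strictly reduces the Frobenius loss of the inverse, both Kullback--Leibler losses and the loss in Fisher ratio. In that case all five comparisons are sharp. The correction can nevertheless increase the relative quadratic loss and the error of linear discriminant analysis with estimated means. The proofs rest on three majorization inequalities for sample eigenvectors. One of them shows that the variance of principal component regression with $k$ components is asymptotically at most $k/(n-k)$, whatever the covariance.
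\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{aussian} discriminant rules depend on estimated covariance matrices. When the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix $S$ has both the wrong eigenvalues and the wrong eigenvectors. Spectral correction repairs the first defect only: it replaces the eigenvalues of $S$ by those of the population matrix $\Sigma$, in the same order.

Bai et al.~\cite{BLMW} proposed this estimator for portfolio optimization and derived limits of its quadratic forms. It is also known as eigenvalue substitution \cite{BBP}. Li et al.~\cite{LDA} and Luo et al.~\cite{QDA} made it the first step of their linear and quadratic classifiers. Those two papers assume that all but finitely many eigenvalues of $\Sigma$ are equal. The correction then leaves an error of bounded rank, so its benefit is clear.

For a general spectrum it is not clear that there is any benefit. The correction projects $S$ onto the set of matrices with the spectrum of $\Sigma$. This set is not convex, and the triangle inequality only shows that the squared Frobenius error grows by a factor of at most four. Moreover, as Ledoit and Wolf \cite{LW} stress, the true variance along the $j$-th sample eigenvector is not the $j$-th population eigenvalue.

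The closest general results are limit formulas. Ledoit and P\'ech\'e \cite{LP} computed the variance along sample eigenvectors for an arbitrary spectrum and derived the optimal nonlinear shrinkage. Green and Romanov \cite{GR} obtained the limiting risk of principal component regression (PCR), and Li, Li and Wang \cite{LLW} studied fluctuations of the Frobenius loss of rotation-invariant estimators. These formulas involve the implicit solution of the Mar\v{c}enko--Pastur equation. To assess spectral correction, one must compare that solution at a sample quantile with the population quantile of the same rank. We know of no earlier result that decides the comparison between the corrected and uncorrected matrices for general spectra.

In this paper, we show that the correction is a strict improvement for every spectrum under five standard losses. The main step expresses the matching of the two quantiles as a single moment condition on a family of angles, after which Jensen's inequality applies. We also show that the five comparisons cannot be improved, and that two other natural comparisons fail.

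Section~\ref{sec:2} defines the estimator and the losses. Section~\ref{sec:3} states the results, and Section~\ref{sec:4} evaluates the constants. The proofs are in the Appendix.

\section{Methodology}\label{sec:2}

\subsection{The spectrally-corrected covariance matrix}
Let $\Sigma$ have eigenvalues $\tau_1\ge\dots\ge\tau_p$, and write
\[
S=\frac1n\Sigma^{1/2}\mathbf Z\mathbf Z^T\Sigma^{1/2}=\sum_{j=1}^p l_j\fu_j\fu_j^T,\qquad l_1\ge\dots\ge l_p,
\]
where $\mathbf Z$ is a $p\times n$ noise matrix. The centered covariance matrix of a Gaussian class with $n+1$ observations has this form. The orthonormal eigenvectors $\fu_j$ may be chosen arbitrarily within each eigenspace, including the null space. Given estimates $\hat\tau_1\ge\dots\ge\hat\tau_p$ of the population eigenvalues, set
\begin{equation}\label{eq:def}
\tS=\sum_{j=1}^p\hat\tau_j\fu_j\fu_j^T .
\end{equation}
For a spiked $\Sigma$ and $\hat\tau_j=\tau_j$, this is the corrected matrix of \cite{QDA} before regularization.

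\subsection{Loss functions}
Write $\av{A}=p^{-1}\tr A$. For an estimator $B$ of $\Sigma$, define
\begin{align*}
L_1(B)&=\av{(B-\Sigma)^2},&
L_2(B)&=\av{(B^{-1}-\Sigma^{-1})^2},\\
L_3(B)&=\av{B\Sigma^{-1}}-\tfrac1p\log\det(B\Sigma^{-1})-1,&
L_4(B)&=\av{B^{-1}\Sigma}-\tfrac1p\log\det(B^{-1}\Sigma)-1,\\
L_5(B)&=1-\frac{\av{B^{-1}}^2}{\av{B^{-1}\Sigma B^{-1}}\av{\Sigma^{-1}}}.
\end{align*}
The first two are Frobenius losses, and $L_3$ is Stein's loss.

\begin{remark}
The last two losses come from discriminant analysis. For $\fx\sim N(\mu,\Sigma)$, using $B$ in place of $\Sigma$ lowers the mean of the quadratic score $-\frac12(\fx-\mu)^TB^{-1}(\fx-\mu)-\frac12\log\det B$ by exactly $pL_4(B)/2$. If two classes share $\Sigma$ and have a known, isotropically drawn mean difference $\mathbf d$, then $L_5(B)$ is asymptotically the fraction of the optimal Fisher ratio lost by the direction $B^{-1}\mathbf d$.
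\end{remark}

\section{Theoretical Results}\label{sec:3}

The following assumptions are in force throughout.

\begin{assumption}
$\mathbf Z$ is the upper left block of an infinite array of i.i.d.\ real variables with mean $0$, variance $1$ and finite twelfth moment.
\end{assumption}
\begin{assumption}
$p,n\to\infty$ and $p/n\to c\in(0,\infty)$.
\end{assumption}
\begin{assumption}
$\Sigma$ is deterministic, its eigenvalues lie in a fixed interval $[h_1,h_2]\subset(0,\infty)$, and their empirical distribution converges to a law $H$.
\end{assumption}
\begin{assumption}\label{as:4}
The $\hat\tau_j$ lie in a fixed compact subset of $(0,\infty)$, and $p^{-1}\sum_j(\hat\tau_j-\tau_j)^2\to0$ almost surely.
\end{assumption}

No gap or smoothness condition is placed on $H$. Assumption~\ref{as:4} holds for $\hat\tau_j=\tau_j$. It also holds for the data-driven estimates of \cite[Theorem 2.2]{LW}, truncated to a compact subinterval of $(0,\infty)$ containing $[h_1,h_2]$, when $c\ne1$ and the support of $H$ is a finite union of closed intervals.

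Put $m_a=\int t^a\,dH(t)$ and $s_0=\min(1,1/c)$. We begin with the inequalities for sample eigenvectors.

\begin{theorem}\label{th1}
Let $k/p\to s\in(0,s_0)$. Almost surely, the following limits exist and satisfy
\begin{align}
\lim\frac1p\sum_{j\le k}\left(l_j\,\fu_j^T\Sigma\fu_j-\tau_j^2\right)&\ge0,\label{eq:A}\\
\lim\frac1p\sum_{j\le k}\left(\fu_j^T\Sigma^{-1}\fu_j+\frac{1-c}{l_j}-\frac2{\tau_j}\right)&\le0,\label{eq:B}\\
\lim\frac1n\sum_{j\le k}\frac{\fu_j^T\Sigma\fu_j}{l_j}&\le\frac{cs}{1-cs}.\label{eq:C}
\end{align}
\end{theorem}

\begin{remark}
The quantity on the left of \eqref{eq:C} is the out-of-sample variance of PCR with $k$ components and unit noise variance. Its limit is given as an integral in \cite[Theorem 3]{GR}, and Wahl \cite{Wahl} bounds it by a constant times $k/n$ plus remainder terms. The right side is $\lim k/(n-k)$, the variance of least squares on $k$ directions fixed in advance. Thus choosing the directions by sample principal components never increases the limiting variance.
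\end{remark}

We compare $\tS$ with $S_1=S_3=S$ under $L_1$ and $L_3$. Under the other losses we use $S_2=S_4=S_5=S/(1-c)$, whose inverse is asymptotically unbiased. This rescaling only strengthens the benchmark. Under $L_3$, $L_4$ and $L_5$, the benchmark is asymptotically the best scalar multiple of $S$.

\begin{theorem}\label{th2}
Let $i=1$ and $c>0$, or let $i\in\{2,3,4,5\}$ and $c<1$. Then, for every $H$, almost surely,
\[
\limsup L_i(\tS)<\lim L_i(S_i)=\Lambda_i,
\]
where
\[
\Lambda_1=cm_1^2,\quad \Lambda_2=\frac{cm_{-1}^2}{1-c},\quad
\Lambda_3=1+\frac{1-c}{c}\log(1-c),\quad
\Lambda_4=-\frac{\log(1-c)}{c}-1,\quad \Lambda_5=c .
\]
If $c<1$, each $L_i(\tS)$ has an almost sure limit $\tL_i$ that depends only on $c$ and $H$.
\end{theorem}

With finitely many spikes, $H$ is a point mass and $\tL_i=0$. Geometric spectra are the opposite extreme. For $\varrho>1$, let $H_{K,\varrho}$ be uniform on $\{\varrho^{-1},\dots,\varrho^{-K}\}$.

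\begin{theorem}\label{th3}
Let $c<1$ and $H=H_{K,\varrho}$. For each $\varrho>1$,
\[
\lim_{K\to\infty}\tL_i=\Lambda_i\quad(i=3,4,5),\qquad
\liminf_{K\to\infty}\frac{\tL_i}{\Lambda_i}\ge1-C(\varrho-1)\quad(i=1,2),
\]
where $C$ depends only on $c$. Hence $\sup_H\tL_i/\Lambda_i=1$ for all five losses.
\end{theorem}

The same spectra show that the improvement depends on the criterion. Consider two equally likely classes $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$, with $N$ training observations each, sample means $\bar\fx_0,\bar\fx_1$ and pooled covariance $S$, so that $n=2N-2$. Draw $\mu_1-\mu_0$ independently from $N(0,\Delta^2I/\tr\Sigma^{-1})$. The Mahalanobis distance then tends to $\Delta$. Let $\epsilon(B)$ be the conditional misclassification rate of the rule that chooses class $1$ when
\[
(\bar\fx_1-\bar\fx_0)^TB^{-1}\bigl(\fx-(\bar\fx_0+\bar\fx_1)/2\bigr)>0 .
\]

\begin{theorem}\label{th4}
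Let $c=1/2$, $\hat\tau_j=\tau_j$ and $\Delta>0$. For $H=H_{K,2}$ with $K$ sufficiently large, the following hold.
\begin{enumerate}
\item Almost surely, $\liminf\av{(\tS\Sigma^{-1}-I)^2}>0.54$, whereas $\av{(S\Sigma^{-1}-I)^2}\to1/2$.
\item For some $\epsilon_0>0$, we have $\epsilon(\tS)\ge\epsilon(S)+\epsilon_0$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{remark}
These results are asymptotic and concern the correction step alone. They do not assert that $\tS$ matches the optimal shrinkage of \cite{LP,LW}, and they do not compare the regularized classifiers of \cite{LDA,QDA} with their competitors.
\end{remark}

\section{Numerical Results}\label{sec:4}

Table~\ref{tab} evaluates the closed forms of Section~\ref{sec:3}; no simulation is involved. By Theorems~\ref{th2} and~\ref{th3}, the first two rows are the exact worst-case losses of $\tS$. The last row is the loss $c/(1-c)-\Lambda_3$ of the unscaled $S$ used in classical quadratic discriminant analysis.

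\begin{table}[h]
\centering
\caption{Limiting Kullback--Leibler losses.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$c$&0.1&0.25&0.5&0.75&0.9\\
\midrule
$\sup_H\tL_3$&0.0518&0.1370&0.3069&0.5379&0.7442\\
$\sup_H\tL_4$&0.0536&0.1507&0.3863&0.8484&1.5584\\
$\lim L_4(S)$&0.0594&0.1964&0.6931&2.4621&8.2558\\
\bottomrule
\end{tabular}
\end{table}

In Theorem~\ref{th4} with $\Delta=3$, formula \eqref{eq:err} below gives a limiting error of about $0.169$ for $S$. For $\tS$ it gives at least $0.177$ once $K$ is large.

\appendix

We first record the known results that are used, then prove three lemmas.

Let $F$ be the limiting spectral law of $S$. The measure $\underline F=(1-c)\delta_0+cF$ is a probability measure on $[0,\infty)$. Put
\[
w(z)=\int\frac{d\underline F(x)}{z-x},\qquad Z(w)=\frac1w+c\int\frac{dH(t)}{t^{-1}-w}.
\]
\begin{itemize}
\item[(F1)] $Z(w(z))=z$ for nonreal $z$ \cite{Sil}. Almost surely the $l_j$ are eventually bounded, and also bounded away from $0$ if $c<1$ \cite{BY}.
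\item[(F2)] For $x>0$, the limit $b(x)$ of $w(z)$ as $z\to x$ with $\im z<0$ exists and extends $w$ continuously. On $(0,\infty)$, the law $F$ has mass $s_0$ and density $f=\im b/(\pi c)$. If $b_*\ne0$ is real, $1/b_*\notin\operatorname{supp}H$ and $Z'(b_*)<0$, then $Z(b_*)\notin\operatorname{supp}\underline F$ and $w(Z(b_*))=b_*$ \cite{SC}.
\item[(F3)] For continuous $g$ on $[h_1,h_2]$ and nonreal $z$, almost surely \cite[Theorem 1.2 of the arXiv version]{LP},
\begin{equation}\label{eq:LP}
\av{g(\Sigma)(z-S)^{-1}}\to\frac1z\int\frac{g(t)\,dH(t)}{1-tw(z)} .
\end{equation}
\end{itemize}

With $\omega=1/w$, the equation in (F1) reads
\begin{equation}\label{eq:om}
z=\omega+cm_1+c\int\frac{t^2\,dH(t)}{\omega-t}.
\end{equation}
Its imaginary part gives $c\int t^2|\omega-t|^{-2}dH<1$. By Cauchy--Schwarz, $|z-\omega-cm_1|\le\sqrt{cm_2}$, so $b(x)\ne0$ for all $x>0$.

Let $\tau(s)$ and $\ell(s)$, $0<s<1$, be the nonincreasing quantile functions of $H$ and $F$. Define
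\[
\theta=1/\tau,\qquad \eta(s)=1-cs,\qquad q(s)=|b(\ell(s))|^{-2},\qquad r(s)=\re b(\ell(s)).
\]
The last two definitions apply for $s<s_0$, and we set $q=0$ on $[s_0,1)$. An integral with no indicated measure is taken with respect to the rank variable, over $(0,1)$ unless limits are shown.

We repeatedly use the following consequence of integration by parts, which we call \emph{Abel's inequality}. Suppose $\int_0^sh\ge0$ for all $s$ and $\int h=0$. Then $\int\varphi h\ge0$ for bounded nonincreasing $\varphi$, and $\int\varphi h\le0$ for bounded nondecreasing $\varphi$. These inequalities are strict if $\varphi$ is strictly monotone and $\int_0^sh>0$ for some $s$.

\begin{lemma}\label{lem:lim}
Let $\varphi\ge0$ be continuous on $(0,\infty)$. The following hold almost surely.
\begin{enumerate}
\item If $k/p\to s\in(0,s_0)$, then
\[
\frac1p\sum_{j\le k}\varphi(l_j)\fu_j^T\Sigma\fu_j\to\int_0^s\varphi(\ell)\frac q\ell,\qquad
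\frac1p\sum_{j\le k}\fu_j^T\Sigma^{-1}\fu_j\to\int_0^s\Bigl(2r-\frac{1-c}\ell\Bigr).
\]
\item We have $\liminf\av{\Sigma\varphi(\tS)}\ge\int_0^{s_0}\varphi(\tau)q/\ell$. If $c<1$, then
\[
\av{\Sigma\varphi(\tS)}\to\int\varphi(\tau)\frac q\ell,\qquad
\av{\Sigma^{-1}\varphi(\tS)}\to\int\varphi(\tau)\Bigl(2r-\frac{1-c}\ell\Bigr).
\]
\end{enumerate}
Moreover,
\begin{equation}\label{eq:tot1}
\int\ell=m_1,\qquad\int\ell^2=m_2+cm_1^2,\qquad\int q=m_2,
\end{equation}
and, if $c<1$,
\begin{equation}\label{eq:tot2}
\int\frac{1-c}\ell=\int r=m_{-1},\qquad\int\frac q{\ell^2}=\frac1{1-c},\qquad
\int\frac{(1-c)^2}{\ell^2}=m_{-2}+\frac{cm_{-1}^2}{1-c}.
\end{equation}
\end{lemma}

\begin{proof}
This is the computation of \cite{LP}, indexed by rank. For $g(t)=t$ and $g(t)=1/t$, the right side of \eqref{eq:LP} equals
\begin{equation}\label{eq:M}
\frac1c\Bigl(1-\frac1{zw}\Bigr)\qquad\text{and}\qquad\frac{m_{-1}}z+\frac1c\Bigl(w^2-\frac{(1-c)w}z\Bigr),
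\end{equation}
respectively. The measures $p^{-1}\sum_j\fu_j^T\Sigma^{\pm1}\fu_j\,\delta_{l_j}$ therefore converge weakly, and their limits are bounded by multiples of $F$. By Stieltjes inversion, their densities with respect to $F$ on $(0,\infty)$ are $1/(x|b|^2)$ and $2\re b-(1-c)/x$. Denote the first limit measure by $M$. The number of $l_j$ above $\ell(s)$ is $ps+o(p)$, which gives part 1.

Thus the bounded step functions $s\mapsto\fu_{\lceil ps\rceil}^T\Sigma^{\pm1}\fu_{\lceil ps\rceil}$ converge weak-$*$ on $(0,s_0)$. Also $\varphi(\hat\tau_{\lceil ps\rceil})\to\varphi(\tau(s))$ in $L^1$. This gives part 2, since ranks beyond $s_0$ contribute nonnegative terms.

Expanding \eqref{eq:LP} at infinity gives $\av{g(\Sigma)S}\to\int gt\,dH$ and $\av{S^2}\to m_2+cm_1^2$, hence \eqref{eq:tot1}. If $c<1$, then near $z=0$ we have $\omega=z/(1-c)+cm_{-1}z^2/(1-c)^3+O(z^3)$. Expanding \eqref{eq:LP} there gives
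\begin{equation}\label{eq:inv}
\av{g(\Sigma)S^{-1}}\to\int\frac{g\,dH}{(1-c)t},\qquad
\av{g(\Sigma)S^{-2}}\to\int\Bigl(\frac1{(1-c)^2t^2}+\frac{cm_{-1}}{(1-c)^3t}\Bigr)g\,dH .
\end{equation}
Together with $\int(2r-(1-c)/\ell)=m_{-1}$, this yields \eqref{eq:tot2}.
\end{proof}

\begin{lemma}\label{lem:kappa}
On $(-\pi,\pi)$, let $\kappa(\gamma)=\gamma/\sin^2\gamma-\cot\gamma$, with $\kappa(0)=0$. Let $\alpha\in(0,\pi)$, and let $\gamma$ be a nonconstant random variable with values in a compact subset of $(\alpha-\pi,\pi)$. If $\E\kappa(\gamma)=\kappa(\alpha)$, then
\[
\E\kappa(\gamma-\alpha)<0\qquad\text{and}\qquad\E\kappa'(\gamma)>\kappa'(\alpha).
\]
\end{lemma}

\begin{proof}
Since $\kappa=-(\gamma\cot\gamma)'$, the partial fraction expansion of the cotangent gives
\[
\kappa'(\gamma)=\sum_{j\ge1}2j\pi\left[(j\pi-\gamma)^{-3}+(j\pi+\gamma)^{-3}\right].
\]
This is a sum of positive, strictly log-convex functions. Hence $\kappa$ and $\kappa''/\kappa'$ are both strictly increasing.

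Take $y=\kappa(\gamma)$ as the variable. The derivative of $\kappa(\gamma-\alpha)$ in $y$ is $\kappa'(\gamma-\alpha)/\kappa'(\gamma)$, which is strictly decreasing. The derivative of $\kappa'(\gamma)$ in $y$ is $\kappa''(\gamma)/\kappa'(\gamma)$, which is strictly increasing. Both claims follow from Jensen's inequality at $\E y=\kappa(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:log}
For every $c>0$,
\begin{equation}\label{eq:ent}
\int_0^{s_0}q\log\ell\le\int\tau^2\log\tau+\frac{cm_1^2}2,
\end{equation}
with equality if $c<1$. If $c<1$, then also
\begin{equation}\label{eq:D}
\int_0^s\log\frac\ell{\tau\eta}\ge0\quad(0<s\le1),\qquad\text{with equality at }s=1 .
\end{equation}
\end{lemma}

\begin{proof}
For $y>0$, put $a(y)=-1/w(-y)$. This function is positive and increasing, and $a(y)/y\to1$ as $y\to\infty$. Define
\[
G(a)=\int\frac{t^2\,dH}{t+a},\qquad Y(a)=a-cm_1+cG(a),\qquad
\Psi(a)=\int t^2\log(t+a)\,dH+\frac c2G(a)^2 .
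\]
Then $\Psi'=GY'$, and $Y(a(y))=y$ by \eqref{eq:om}. By \eqref{eq:om} and \eqref{eq:M},
\[
\int\frac q{\ell+y}=\int\frac{x\,dM(x)}{x+y}=G(a(y)).
\]
So $\int q\log(\ell+y)$ and $\Psi(a(y))$ have the same derivative in $y$. Both equal $m_2\log y+o(1)$ at infinity, so they coincide. Letting $y\downarrow0$ gives $\int_0^{s_0}q\log\ell=\Psi(a_0)$, where $a_0=a(0+)$.

The right side of \eqref{eq:ent} is $\Psi(0)$. If $c<1$, then $\underline F$ has an atom at zero and $a_0=0$. In general, $Y$ is convex and $Y(0)=Y(a_0)=0$, so $Y\le0$ on $[0,a_0]$. Since $G'<0$,
\[
\Psi(a_0)-\Psi(0)=-\int_0^{a_0}G'(a)Y(a)\,da\le0 .
\]

For \eqref{eq:D}, we may take Gaussian data and $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_p)$, because $F$ depends only on $c$ and $H$. By Bartlett's decomposition \cite{And}, the leading $k\times k$ minor of $S$ is $\prod_{j\le k}(\tau_j\chi^2_{n-j+1}/n)$, with independent chi-square factors. By Cauchy interlacing, this minor is at most $\prod_{j\le k}l_j$, with equality when $k=p$. Take logarithms, divide by $p$ and let $k/p\to s$.
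\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemma~\ref{lem:lim}, the three claims are equivalent to
\begin{equation}\label{eq:maj}
\int_0^s(q-\tau^2)\ge0,\qquad\int_0^s(\theta-r)\ge0,\qquad\int_0^s\Bigl(\frac1{\eta^2}-\frac q{\ell^2}\Bigr)\ge0 .
\end{equation}
We will also show that the first two are strict whenever $f(\ell(s))>0$, which is the case for almost every $s<s_0$. By continuity, it suffices to treat such $s$.

\emph{Step 1: tail integrals.} We integrate in the variable $w$, a device also used by Mestre \cite{Mes}. For $\im w>0$, with principal logarithms, let
\begin{align*}
P_1(w)&=-\log w+c\int\Bigl[\log(\theta-w)+\frac\theta{\theta-w}\Bigr],\\
P_2(w)&=(c-1)w+c\int\Bigl[2\theta\log(\theta-w)+\frac{\theta^2}{\theta-w}\Bigr],\\
P_3(w)&=-\frac1{2w^2}+c\int\Bigl[\tau^2\bigl(\log(\theta-w)-\log w\bigr)-\frac\tau{\theta-w}\Bigr].
\end{align*}
Their derivatives are $wZ'$, $w^2Z'$ and $-Z'/w$. Hence the functions $P_i(w(z))$ are primitives of $w$, $w^2$ and $-1/w$ on the lower half-plane. On the positive axis, these three integrands have imaginary parts $\pi cf$, $2\pi cf\re b$ and $\pi cf/|b|^2$.

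Choose $X$ beyond the support of $F$ and so large that $0<w(X)<1/h_2$. Each $P_i(w(X))$ is then real. Integrate from $x-i\varepsilon$ to $X-i\varepsilon$ and let $\varepsilon\downarrow0$. With $s=F((x,\infty))$, we obtain
\begin{equation}\label{eq:tail}
\pi cs=-\im P_1(b(x)),\qquad2\pi c\int_0^sr=-\im P_2(b(x)),\qquad\pi c\int_0^sq=-\im P_3(b(x)).
\end{equation}
This holds for every $x>0$ with $1/b(x)\notin\operatorname{supp}H$. If $b(x)$ is real, the $P_i$ are given their boundary values from above.

\emph{Step 2: the moment condition.} Fix $x=\ell(s)$ with $b=b(x)=u+iv$ and $v>0$. For $s'\in(0,1)$, define
\[
\alpha=\arg b,\qquad\beta(s')=-\arg(\theta(s')-b),\qquad\gamma(s')=\pi\mathbf 1\{s'<s\}-\beta(s').
\]
Here $\alpha$ and $\beta$ are two angles of the triangle with vertices $0,\theta,b$. Thus $\gamma\in(\alpha,\pi)$ for $s'<s$ and $\gamma\in(\alpha-\pi,0)$ for $s'>s$, and $\gamma$ stays in compact subsets of these intervals. Also
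\begin{equation}\label{eq:trig}
\im\frac1{\theta-b}=\frac{\sin^2\gamma}v,\qquad
\theta=v(\cot\alpha-\cot\gamma)=\frac{v\sin(\gamma-\alpha)}{\sin\alpha\sin\gamma}.
\end{equation}
The equation $\im Z(b)=0$ becomes $c\int\sin^2\gamma=\sin^2\alpha$. So $c\sin^2\gamma\,ds'/\sin^2\alpha$ is a probability measure on $(0,1)$. Let $\E$ denote its expectation. Under this measure $\gamma$ takes both signs, so it is nonconstant.

The first identity in \eqref{eq:tail} is $\pi cs=\alpha+c\int(\beta-\theta\sin^2\gamma/v)$. Since $\int\beta=\pi s-\int\gamma$, the term $\pi cs$ cancels, leaving
\[
\alpha=c\int\Bigl(\gamma+\frac{\theta\sin^2\gamma}v\Bigr)=c\int(\gamma-\sin\gamma\cos\gamma)+\sin\alpha\cos\alpha .
\]
This says that $\E\kappa(\gamma)=\kappa(\alpha)$, so Lemma~\ref{lem:kappa} applies.

\emph{Step 3: the first two inequalities.} Put $\delta=\gamma-\alpha$. The third identity in \eqref{eq:tail} and \eqref{eq:trig} give
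\begin{align*}
\pi c\int_0^s(q-\tau^2)
&=-\frac{\sin^3\alpha\cos\alpha}{v^2}+c\int\Bigl(\frac{\tau\sin^2\gamma}v-\tau^2\delta\Bigr)\\
&=\frac{\sin^3\alpha}{v^2}\,\E\Bigl[-\cos\alpha+\frac{\sin\gamma}{\sin\delta}-\frac{\delta\sin\alpha}{\sin^2\delta}\Bigr]
=-\frac{\sin^4\alpha}{v^2}\,\E\kappa(\gamma-\alpha)>0 .
\end{align*}
The last equality uses $\sin\gamma/\sin\delta=\cos\alpha+\sin\alpha\cot\delta$.

The second identity in \eqref{eq:tail} gives
\[
2\pi c\int_0^s(\theta-r)=-v+c\int\Bigl(v+2\theta\gamma+\frac{\theta^2\sin^2\gamma}v\Bigr).
\]
Write $D=\cot\alpha-\cot\gamma$ and use $\gamma/\sin^2\gamma=\kappa(\gamma)+\cot\gamma$. After division by $v\sin^2\alpha$, the right side becomes
\[
-1-\cot^2\alpha+\E\bigl[1+(\cot\gamma+D)^2+2D\kappa(\gamma)\bigr]
=2\kappa(\alpha)\cot\alpha-2\E[\kappa(\gamma)\cot\gamma].
\]
Since $\kappa'(\gamma)=2-2\kappa(\gamma)\cot\gamma$, this equals $\E\kappa'(\gamma)-\kappa'(\alpha)>0$.

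\emph{Step 4: the third inequality.} Let $\zeta(z)=zw(z)$. By the definition of $w$ and by \eqref{eq:M},
\[
\zeta(z)=1+c\int\frac{y\,dF(y)}{z-y},\qquad\frac1{\zeta(z)}=1-c\int\frac{dM(y)}{z-y}.
\]
The function $\zeta$ is positive on $\mathbb R\setminus[0,X]$, tends to $1$ at infinity, and has argument in $(-\pi,0)$ on the upper half-plane. The Herglotz representation of $-\log\zeta$ therefore gives a function $0\le\xi\le1$ such that
\[
\zeta=\zeta_-\zeta_+,\qquad\zeta_-(z)=\exp\int_0^x\frac{\xi(y)\,dy}{z-y},\qquad\zeta_+(z)=\exp\int_x^X\frac{\xi(y)\,dy}{z-y},
\]
where $x=\ell(s)$. The argument of $\zeta_+$ lies in $(-\pi,0]$ on the upper half-plane. So there are finite positive measures $\nu_1,\nu_2$ on $[x,X]$ with
\[
\zeta_+(z)=1+\int\frac{d\nu_1(y)}{z-y},\qquad\frac1{\zeta_+(z)}=1-\int\frac{d\nu_2(y)}{z-y}.
\]
Since $|\zeta_+(x+i\varepsilon)|\le1$, the measure $\nu_1$ has no atom at $x$.

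On $(x,\infty)$, the factor $\zeta_-$ is analytic, real and at least $1$. Stieltjes inversion on this interval gives $cy\,dF=\zeta_-\,d\nu_1\ge d\nu_1$ and $c\,dM=d\nu_2/\zeta_-\le d\nu_2$. Divide by $y$ and integrate:
\[
cs\ge1-\zeta_+(0),\qquad c\int_0^s\frac q{\ell^2}\le\frac1{\zeta_+(0)}-1 .
\]
As $cs<1$, it follows that $\int_0^sq/\ell^2\le s/(1-cs)=\int_0^s\eta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The benchmark limits $\Lambda_i$ follow from \eqref{eq:tot1}, \eqref{eq:inv} and the limit $\av{S\Sigma^{-1}}\to1$, together with
\[
p^{-1}\log\det(S\Sigma^{-1})\to\int\log\eta=-1-\frac{1-c}c\log(1-c),
\]
which is \eqref{eq:D} at $s=1$.

By \eqref{eq:tot1}, the first inequality in \eqref{eq:maj} extends to all $s\le1$, with equality at $s=1$. If $c<1$, the same holds for the other two by \eqref{eq:tot2}. Abel's inequality therefore applies to these three integrands, and to that of \eqref{eq:D}. By Assumption~\ref{as:4}, $\av{\tS^a}\to m_a$ and $p^{-1}\log\det(\tS\Sigma^{-1})\to0$. The remaining traces in the losses are given by Lemma~\ref{lem:lim}. Write $d(y)=y-1-\log y\ge0$.

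\emph{Loss $L_1$.} We have $\limsup L_1(\tS)\le2m_2-2\int_0^{s_0}\tau q/\ell$. By \eqref{eq:ent} and $\int q=m_2$,
\begin{equation}\label{eq:gap1}
\Lambda_1-\limsup L_1(\tS)\ge2\int_0^{s_0}q\,d(\tau/\ell)+2\int(q-\tau^2)\log\tau,
\end{equation}
with equality if $c<1$. The second integral is nonnegative by Abel's inequality. The first is positive: since $\int_0^{s_0}\ell^2>m_2$, the functions $\ell$ and $\tau$ cannot agree almost everywhere on $(0,s_0)$.

From now on let $c<1$.

\emph{Loss $L_2$.} We have $\tL_2=2m_{-2}-2\int\theta(2r-(1-c)/\ell)$. By \eqref{eq:tot2},
\begin{equation}\label{eq:gap2}
\Lambda_2-\tL_2=\int\Bigl(\theta-\frac{1-c}\ell\Bigr)^2+4\int\theta(r-\theta).
\end{equation}
The second integral is nonnegative because $\theta$ is nondecreasing. The first is positive because $\int(1-c)^2/\ell^2>m_{-2}$.

\emph{Loss $L_3$.} We have $\tL_3=2\int\tau r-(1-c)\int\tau/\ell-1$. Since $\tau$ is nonincreasing, $\int\tau r\le\int\tau\theta=1$. Since $1/\eta$ is increasing, \eqref{eq:D} gives
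\[
\int\frac\tau\ell>\int\frac1\eta\Bigl(1-\log\frac\ell{\tau\eta}\Bigr)\ge\int\frac1\eta=-\frac{\log(1-c)}c .
\]
The first step is $d(\tau\eta/\ell)\ge0$, and it is strict because $\int\ell=m_1>\int\tau\eta$. Thus $\tL_3<\Lambda_3$.

\emph{Loss $L_4$.} By the arithmetic--geometric mean inequality,
\[
1+\tL_4=\int\frac{\theta q}\ell\le\frac12\int\frac{\theta^2}\eta\,q+\frac12\int\eta\,\frac q{\ell^2}.
\]
The weight $\theta^2/\eta$ is strictly increasing, so the first inequality in \eqref{eq:maj} gives $\int\theta^2q/\eta<\int1/\eta$. The weight $\eta$ is decreasing, so the third gives $\int\eta q/\ell^2\le\int1/\eta$. Thus $\tL_4<\Lambda_4$.

\emph{Loss $L_5$.} We have $\tL_5=1-m_{-1}/\int(\theta^2q/\ell)$. The weight $\theta^2/\ell$ is strictly increasing, so $\int\theta^2q/\ell<\int1/\ell=m_{-1}/(1-c)$. Thus $\tL_5<c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Fix $\varrho$ and put $\theta_k=\varrho^k$. Choose $\varepsilon=\varepsilon(\varrho)\in(0,1/2)$ so that the closed discs $D_k=\{w:|w-\theta_k|\le\varepsilon\theta_k\}$, $1\le k\le K$, are disjoint and avoid the points $b_k=\varrho^{k+1/2}$, $0\le k\le K$. Let
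\[
\psi(w)=\frac cK\sum_{j=1}^K\frac{|w|^2}{|\theta_j-w|^2}.
\]
The ratio $w/(\theta_j-w)$ is $-1+O(\theta_j/|w|)$ if $\theta_j\le|w|/2$, and is $O(|w|/\theta_j)$ if $\theta_j\ge2|w|$. There are $O_\varrho(1)$ other indices, and for these the ratio is $O_\varrho(1)$ unless $w\in D_j$. Hence $\psi\le c+O_\varrho(1/K)$ outside the discs. On $D_k$, the same bound holds for the sum without its $k$-th term.

Take $K$ large in terms of $c$ and $\varrho$. The constants in $O(\cdot)$ below then depend only on $c$. If $f(x)>0$, the equation $\im Z(b)=0$ says that $\psi(b)=1$, where $b=b(x)$. So $b\in D_k$ for some $k$, and the $k$-th term of $\psi(b)$ lies in $[(1-c)/2,1]$. Consequently,
\begin{equation}\label{eq:loc}
\frac b{\theta_k}=1+O(K^{-1/2}),\qquad xb=1+\frac cK\sum_j\frac b{\theta_j-b}=1-\frac{ck}K+O(K^{-1/2}).
\end{equation}

Next, $Z'(b_k)=(\psi(b_k)-1)/b_k^2<0$. By (F2), the point
\[
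x_k=Z(b_k)=\bigl(1-ck/K+O_\varrho(1/K)\bigr)/b_k
\]
satisfies $b(x_k)=b_k$. At $w=b_k$, the only imaginary parts in the $P_i$ come from $\im\log(\theta-w)=-\pi\mathbf 1\{\theta<b_k\}$. So \eqref{eq:tail} gives
\begin{equation}\label{eq:sep}
F((x_k,\infty))=\frac kK,\qquad\int_0^{k/K}(r-\theta)=\int_0^{k/K}(q-\tau^2)=0 .
\end{equation}
The point $x$ in \eqref{eq:loc} lies in $(x_k,x_{k-1})$. Its rank therefore lies between $(k-1)/K$ and $k/K$, where $\theta=\theta_k$. It follows that, uniformly for almost every $s$,
\begin{equation}\label{eq:geo}
\frac q{\tau^2},\quad\frac r\theta,\quad\frac\ell{\tau\eta}\quad\text{are all }1+O(K^{-1/2}).
\end{equation}

Substituting \eqref{eq:geo} into the formulas for $\tL_3$ and $\tL_4$ gives the limits $\Lambda_3$ and $\Lambda_4$. For $\tL_5$, the probability measure $\theta\,ds/m_{-1}$ concentrates at $s=1$ as $K\to\infty$. Hence $m_{-1}^{-1}\int\theta^2q/\ell\to1/(1-c)$, and $\tL_5\to c$.

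By \eqref{eq:sep}, the second integrals in \eqref{eq:gap1} and \eqref{eq:gap2} vanish. By \eqref{eq:geo}, $d(\tau/\ell)=O(s^2+1/K)$. Therefore
\[
\Lambda_1-\tL_1=O\Bigl(K^{-2}\sum_{k\le K}\varrho^{-2k}(1+k^2/K)\Bigr),\qquad
\Lambda_1=cK^{-2}\Bigl(\sum_{k\le K}\varrho^{-k}\Bigr)^2 .
\]
The upper limit of the ratio is $O((\varrho-1)/(\varrho+1))$. For $L_2$, we have $(\theta-(1-c)/\ell)^2=\theta^2\,O((1-s)^2+1/K)$. The same computation applies with $k$ counted from the other end.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
For every $y>0$,
\begin{equation}\label{eq:scalar}
(y-1)^2\ge4d(y)-2d(1/y)+d(y)^2 .
\end{equation}
Indeed, the difference of the two sides vanishes at $1$ and has derivative $2(1-1/y)\,d(1/y)$.

Average \eqref{eq:scalar} over the eigenvalues of $\tS\Sigma^{-1}$, and separately over their reciprocals. Applying Jensen's inequality to the last term, and using $\av{\tS^{-1}\Sigma}\to1+\tL_4$, we obtain
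\[
\liminf\av{(\tS\Sigma^{-1}-I)^2}\ge4\tL_3-2\tL_4+\tL_3^2,\qquad
\liminf\av{(\tS^{-1}\Sigma)^2}\ge1+6\tL_4-2\tL_3+\tL_4^2 .
\]
By Theorem~\ref{th3}, $\tL_3\to1-\log2$ and $\tL_4\to2\log2-1$ as $K\to\infty$. The two bounds tend to $0.5489\ldots$ and $2.8532\ldots$, respectively. The matrix $S\Sigma^{-1}$ is similar to $\mathbf Z\mathbf Z^T/n$, so $\av{(S\Sigma^{-1}-I)^2}\to c=1/2$. This proves part 1.

For part 2, put $\mathbf d=\mu_1-\mu_0$ and $\hat{\mathbf d}=\bar\fx_1-\bar\fx_0=\mathbf d+\mathbf e$. Let $\mathbf e'$ be the error in the estimated midpoint. Then $\mathbf e\sim N(0,2\Sigma/N)$, $\mathbf e'\sim N(0,\Sigma/(2N))$, and $\mathbf d,\mathbf e,\mathbf e',S$ are independent. The two class errors are
\[
\Phi\left(\frac{-\hat{\mathbf d}^TB^{-1}\mathbf d/2\pm\hat{\mathbf d}^TB^{-1}\mathbf e'}{(\hat{\mathbf d}^TB^{-1}\Sigma B^{-1}\hat{\mathbf d})^{1/2}}\right),
\]
where $\Phi$ is the standard normal distribution function.

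The rule is unchanged when $B$ is rescaled, so take $B=\tS$ or $B=S/(1-c)$. In both cases $\|B^{-1}\|$ is eventually bounded and $\av{B^{-1}}\to m_{-1}$. Given $S$, each quadratic or bilinear form above has variance $O(1/p)$. Since $2p/N\to4c$,
\begin{equation}\label{eq:err}
\epsilon(B)=\Phi\Bigl(-\frac{\Delta^2}{2\sqrt{V(B)}}\Bigr)+o_P(1),\qquad
V(B)=\frac{\Delta^2}{1-L_5(B)}+4c\av{(B^{-1}\Sigma)^2}.
\end{equation}
For $B=S/(1-c)$, formula \eqref{eq:inv} with $\Sigma=I$ gives $\av{(B^{-1}\Sigma)^2}\to1/(1-c)=2$. Hence $V(B)\to2\Delta^2+4$. For $B=\tS$, we have $\tL_5\to1/2$ as $K\to\infty$. Hence $\liminf V(\tS)\ge2\Delta^2+5.7$ for large $K$. The error in \eqref{eq:err} is strictly increasing in $V$, which proves part 2.
\end{proof}

\end{document}
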